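\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Regret Analysis for\\ Non-stationary Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the regret bound of Liu, Jiang and Li for sliding-window UCB in non-stationary bandits with knapsacks (BwK). The algorithm, the window sizes and the benchmark are unchanged, and we recover the explicit constants under the usual normalization that the budget is at most the horizon. We first bound the dynamic benchmark by charging each period at the dual price of every other period. This replaces a chain of comparisons through a multi-period and a time-averaged linear program. We then apply the confidence bounds to the distribution from which the arm is drawn, which leaves one cumulative martingale estimate in place of four. The shorter route also closes a gap in the original proof, where the price of the time-averaged program is bounded by a quantity that need not dominate it.
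\end{abstract}

\section{Introduction}

The \textit{bandits with knapsacks} (BwK) problem of \citet{bks} is a multi-armed bandit problem in which every play draws on several limited resources, and the game ends when one of them runs out. In a stochastic environment, a near-optimal policy solves a linear program (LP) with optimistic estimates in each period and samples an arm from the solution \citep{ad}. In an adversarial environment, the learner cannot tell whether to spend now or later, and linear regret is unavoidable \citep{isss}.

\citet{ljl} quantify the transition between the two. They measure the change of the environment from one period to the next by $V_1$ (rewards) and $V_2$ (consumption), and its deviation from the time average by $W_1$ and $W_2$. Their main result, Theorem~1 of that paper, bounds the dynamic regret of a sliding-window UCB algorithm by
\[
\tilde O\Big(\frac1b\sqrt{mT}+m^{\frac13}V_1^{\frac13}T^{\frac23}+\frac db\, m^{\frac13}V_2^{\frac13}T^{\frac23}+W_1+\bar qW_2\Big).
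\]
Here there are $m$ arms, $d$ resources and $T$ periods, $b$ is the budget per period, and $\bar q$ bounds the dual prices.

In this paper, we prove this theorem with fewer ingredients. There are three changes.
\begin{enumerate}
\item \textit{The benchmark.} The original proof goes from the optimal policy to a multi-period LP, then to the LP of the time-averaged environment, and then to the single-step LPs. We go there in one step. We evaluate the dual inequality of period $s$ at the action of period $t$ and sum over all pairs. Neither intermediate program is needed.
\item \textit{The noise.} The original proof applies the confidence bounds to the sampled arm. It needs four cumulative martingale estimates to connect that arm with the realized outcomes and with the LP solution. We apply the bounds to the LP solution itself. Three of the four estimates disappear, since the theorem concerns an expectation.
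\item \textit{The drift.} The original proof makes a further sensitivity analysis of an LP perturbed by the drift within a window. We write down one feasible point instead.
\end{enumerate}
The only outside results used are LP duality and Hoeffding's lemma. The lower bounds of \citet{ljl} and their extension to online convex optimization are separate results, which we do not revisit.

\subsection{Related literature}

The closest work is \citet{ljl}, which contains the only earlier proof of the theorem that we know of. We keep its way of summing confidence radii and drift over the windows (Lemma~\ref{lem:sum} below) and of converting overspending into lost time, and we prove both again. Sliding windows for bandits, together with exponential martingale bounds for a random number of samples, go back to \citet{gm}; for variation budgets see \citet{bgz} and \citet{csz}. \citet{hm} carry the four martingale estimates over to a model with habituation and recovery.

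Another line of work takes the sum of the single-step values as the benchmark itself. This is the pacing benchmark of \citet{szsf}, and \citet{scmgk} treat general spending plans. These papers analyze Lagrangian algorithms. Scaling a solution down to restore feasibility is a standard device; see \citet{ad} and, period by period, \citet{ft}.

In online allocation, where outcomes are seen before acting, global measures of non-stationarity were introduced by \citet{jlz} and \citet{blm}. Bounding the offline optimum by weak duality at an average of multipliers is a familiar step there. Our Proposition~\ref{prop:bench} adapts that idea, with the optimal single-step prices in place of the iterates of a dual algorithm.

\section{Problem Setup}
\label{sec:setup}

We use the model of \citet{ljl}. There are $m$ arms and $d$ resources, and each resource has budget $B=bT$ with $b>0$. Playing arm $i$ in period $t\in[T]$ earns $r_{t,i}\in[0,1]$ and consumes $c_{t,j,i}\in[0,1]$ of resource $j$. Arm $m$ is the \emph{null arm}, whose reward and consumption are zero. The outcomes $(\bm r_t,\bm c_t)$ are independent over time, with arbitrary distributions. Their means are $\bm\mu_t\in[0,1]^m$ and $\bm C_t\in[0,1]^{d\times m}$, and $\bm C_{t,j}\in[0,1]^m$ is the mean consumption vector of resource $j$.

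A policy $\pi$ picks the arm $i_t$, possibly at random, from past observations. Let $\tau$ be the first period at the end of which the total consumption of some resource exceeds $B$, with $\tau=T+1$ if there is none. Then $\sigma\coloneqq\min\{\tau,T\}$ is the number of periods played. The regret is
\[
\Reg(\pi,T)\coloneqq\OPT(T)-\E\sum_{t<\tau}r_{t,i_t},
\]
where $\OPT(T)$ is the best expected reward of a policy that knows all the distributions.

\subsection{A Motivating Example}
\label{sec:example}

The following instance shows why we avoid the time-averaged environment. Take one resource, $b=1/4$, an even $T$, and two non-null arms that always earn $1$. In the first half of the horizon, arm~1 is free and arm~2 consumes one unit. In the second half the roles are exchanged.

Playing the free arm earns $T$. The resource therefore has dual price zero, both in each period and over the whole horizon. In the averaged environment, however, both arms consume $1/2$. The best reward per period falls to $1/2$ and the dual price rises to $2$. Averaging the environment thus creates a scarcity that is present in no period. We will average the prices instead.

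\subsection{Non-stationarity Measures and Single-step Programs}

The local measures of non-stationarity are
\[
V_1\coloneqq\sum_{t<T}\|\bm\mu_t-\bm\mu_{t+1}\|_\infty,\qquad
V_2\coloneqq\max_{j}\sum_{t<T}\|\bm C_{t,j}-\bm C_{t+1,j}\|_\infty,
\]
and the global ones are
\[
W_1\coloneqq\sum_{t=1}^T\|\bm\mu_t-\bar{\bm\mu}\|_\infty,\qquad
W_2\coloneqq\sum_{t=1}^T\|\bm C_t-\bar{\bm C}\|_1 .
\]
Here $\bar{\bm\mu}$ and $\bar{\bm C}$ are the time averages, and the matrix norm is the $\ell_1$ operator norm.

Let $\Delta_m$ be the probability simplex and $\bm b=b\bm 1$. The single-step LP and its dual have the common value
\begin{equation}\label{eq:lp}
\begin{aligned}
v_t&\coloneqq\max\{\bm\mu_t^\top\bm x:\ \bm C_t\bm x\le\bm b,\ \bm x\in\Delta_m\}\\
&\phantom{:}=\min\{\bm b^\top\bm q+\alpha:\ \bm\mu_t\le\bm C_t^\top\bm q+\alpha\bm 1,\ \bm q\ge\bm 0,\ \alpha\in\mathbb R\}.
\end{aligned}
\end{equation}
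The null arm is feasible, so $v_t\in[0,1]$. Fix any optimal dual prices $\bm q_t$ and put
\[
\bar q\coloneqq\max_t\|\bm q_t\|_\infty.
\]
\citet{ljl} also include the price of the multi-period LP in this maximum, so our $\bar q$ is at most theirs.

\begin{proposition}\label{prop:bench}
We have
\[
\OPT(T)\le\sum_{t=1}^Tv_t+2(W_1+\bar qW_2)+\frac1b .
\]
\end{proposition}

All proofs are in Appendix~\ref{app:proofs}. The term $1/b$ pays for the final play, which may overshoot the budget.

Proposition~\ref{prop:bench} takes the place of Proposition~1 of \citet{ljl}. An intermediate inequality there bounds the multi-period LP by $T\bar v+W_1+\bar qW_2$, where $\bar v$ is the single-step value for $(\bar{\bm\mu},\bar{\bm C})$. In Section~\ref{sec:example} we have $W_1=\bar q=0$ under either definition of $\bar q$, so this inequality reads $T\le T/2$. It becomes true if $\bar q$ is enlarged to cover the price of the averaged LP, but the resulting regret bound is then linear in $T$ on the example. Our argument needs no such enlargement.

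\section{Regret of Sliding-Window UCB for Non-stationary BwK}
\label{sec:ucb}

In this section, we recall the algorithm of \citet{ljl} and state its guarantee. The index $k=1$ refers to rewards and $k=2$ to consumption. Put
\[
L_1\coloneqq\log(12mT^3),\qquad L_2\coloneqq\log(12mdT^3),\qquad A_k\coloneqq(mL_kV_kT^2)^{1/3}.
\]
The window sizes are $w_k\coloneqq\min\{\lceil A_k/V_k\rceil,T\}$, with $w_k=T$ if $V_k=0$. The window at time $t$ is $I_t^{(k)}\coloneqq\{s\ge1: t-w_k\le s<t\}$, and $n_{t,i}^{(k)}$ counts the plays of arm $i$ in it. The estimates and confidence radii are
\[
\hat\mu_{t,i}\coloneqq\frac{\sum_{s\in I_t^{(1)}:\,i_s=i}r_{s,i}}{n_{t,i}^{(1)}+1},\qquad
\hat C_{t,j,i}\coloneqq\frac{\sum_{s\in I_t^{(2)}:\,i_s=i}c_{s,j,i}}{n_{t,i}^{(2)}+1},\qquad
\rho_{t,i}^{(k)}\coloneqq\sqrt{\frac{2L_k}{n_{t,i}^{(k)}+1}}.
\]

\begin{algorithm}[ht!]
\caption{Sliding-Window UCB for BwK \citep{ljl}}
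\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$, until a budget is exceeded}
\State Form the optimistic vectors $\bm u_t=\hat{\bm\mu}_t+\bm\rho_t^{(1)}$ and $\bm\ell_{t,j}=\hat{\bm C}_{t,j}-\bm\rho_t^{(2)}$ for $j\in[d]$
\State Let $\bm x_t$ maximize $\bm u_t^\top\bm x$ over $\bm x\in\Delta_m$ subject to $\bm\ell_{t,j}^\top\bm x\le b$ for all $j$
\State Draw $i_t$ from $\bm x_t$, play it, and observe its reward and consumption
\EndFor
\end{algorithmic}
\end{algorithm}

The null arm has $u_{t,m}\ge0$ and $\ell_{t,j,m}\le0$, so the program in line~3 is always feasible. In the analysis we let the algorithm run on to time $T$ without credit, so that all quantities are defined for every $t$. The drift inside the windows is
\[
\delta_{t,0}\coloneqq\sum_{s\in I_t^{(1)}}\|\bm\mu_s-\bm\mu_{s+1}\|_\infty,\qquad
\delta_{t,j}\coloneqq\sum_{s\in I_t^{(2)}}\|\bm C_{s,j}-\bm C_{s+1,j}\|_\infty\quad(j\in[d]).
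\]
The first lemma contains all the concentration that we need.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$, for all $t\in[T]$, $i\in[m]$ and $j\in[d]$,
\begin{gather}
|\hat\mu_{t,i}-\mu_{t,i}|\le\rho_{t,i}^{(1)}+\delta_{t,0},\qquad
|\hat C_{t,j,i}-C_{t,j,i}|\le\rho_{t,i}^{(2)}+\delta_{t,j},\label{eq:conf}\\
\sum_{s\le t}\big(c_{s,j,i_s}-\bm C_{s,j}^\top\bm x_s\big)\le\sqrt{TL_2}.\label{eq:spend}
\end{gather}
\end{lemma}

The second lemma adds up the error terms in \eqref{eq:conf}. Write $R_k\coloneqq\sum_{t=1}^T\bm x_t^\top\bm\rho_t^{(k)}$.

\begin{lemma}\label{lem:sum}
For $j\in[d]$ and $k=1,2$,
\[
\sum_{t=1}^T\delta_{t,0}\le2A_1,\qquad\sum_{t=1}^T\delta_{t,j}\le2A_2,\qquad
\E R_k\le2\sqrt{2mTL_k}+3A_k .
\]
\end{lemma}

These errors pay both for the shortfall from $v_t$ in the periods played and for the periods lost by stopping early. With Proposition~\ref{prop:bench}, this gives the regret bound.

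\begin{theorem}\label{thm:main}
For every $b>0$, the policy $\pi_1$ of Algorithm~\ref{alg} satisfies
\begin{align*}
\Reg(\pi_1,T)\le{}&\frac1b\Big(\sqrt{TL_2}+(8+2d)A_2+4\sqrt{2mTL_2}+1\Big)\\
&+4\sqrt{2mTL_1}+10A_1+2+2(W_1+\bar qW_2).
\end{align*}
\end{theorem}

In our notation, the bound stated in Theorem~1 of \citet{ljl} is
\begin{equation}\label{eq:orig}
\frac1b\Big(4\sqrt T L_2+(14+2d)A_2+8\sqrt{2mTL_2}+1\Big)+4\sqrt TL_1+16A_1+2(W_1+\bar qW_2).
\end{equation}
For $b\le1$, Theorem~\ref{thm:main} implies \eqref{eq:orig} term by term, because $4\sqrt{2mTL_1}\le\frac4b\sqrt{2mTL_2}$ and $2\le4\sqrt TL_1$.

The range $b\le1$ contains every instance in which a budget can be exceeded, and some such normalization is implicit in \eqref{eq:orig}. Indeed, suppose that nothing is consumed and that exactly one of $T$ non-null arms earns $1$ in every period, while the others earn $0$. If that arm is placed uniformly at random, any learner loses at least $(T-1)/2$ on average, whereas \eqref{eq:orig} tends to $4\sqrt TL_1$ as $b\to\infty$. Theorem~\ref{thm:main} holds for all $b$ because its term $4\sqrt{2mTL_1}$ is not divided by $b$.

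Two further statements can be read off the proof of Proposition~\ref{prop:bench}. First, it applies to every sequence $\bm y_t\in\Delta_m$ with $\sum_t\bm C_t\bm y_t\le B\bm1$. Hence Theorem~\ref{thm:main} also holds when $\OPT(T)$ is replaced by the value of the multi-period LP, which maximizes $\sum_t\bm\mu_t^\top\bm y_t$ over these sequences. Second, $\bar{\bm\mu}$ and $\bar{\bm C}$ enter only through a triangle inequality, so they may be replaced by the centers that minimize $W_1$ and $W_2$. \citet[Appendix~C.2]{ljl} state this refinement conditionally on two claims, neither of which is needed here.

\appendix

\section{Proofs of Section~\ref{sec:setup} and Section~\ref{sec:ucb}}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bench}}

\begin{proof}
By \eqref{eq:lp}, every period $s$ and every $\bm x\in\Delta_m$ satisfy
\[
\bm\mu_s^\top\bm x\le v_s+\bm q_s^\top(\bm C_s\bm x-\bm b).
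\]
At the null arm this gives $\|\bm q_s\|_1\le1/b$.

Take any policy, let it play the null arm after time $\sigma$, and let $\bm y_t\in\Delta_m$ be the unconditional law of $i_t$. The outcomes of period $t$ are independent of $i_t$, and at most $B+1$ of each resource is consumed. So the expected reward is at most $\sum_t\bm\mu_t^\top\bm y_t$, and $\sum_t(\bm C_t\bm y_t-\bm b)\le\bm1$. Put $\bm x=\bm y_t$ above and replace the means of period $s$ by those of period $t$:
\[
\bm\mu_t^\top\bm y_t\le v_s+\bm q_s^\top(\bm C_t\bm y_t-\bm b)+\|\bm\mu_t-\bm\mu_s\|_\infty+\bar q\,\|\bm C_t-\bm C_s\|_1 .
\]
Sum over $t$ and average over $s$. The first term on the right becomes $\sum_sv_s$. The second becomes at most $\max_s\|\bm q_s\|_1\le1/b$. The last two become at most $2W_1+2\bar qW_2$, by the triangle inequality through $\bar{\bm\mu}$ and $\bar{\bm C}$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:conc} and Lemma~\ref{lem:sum}}

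\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $Z_1,\dots,Z_T\in[0,1]$ be adapted to a filtration $(\mathcal G_s)$, and let $\varepsilon_s\in\{0,1\}$ be $\mathcal G_{s-1}$-measurable. Put
\[
S=\sum_s\varepsilon_s\big(Z_s-\E[Z_s\mid\mathcal G_{s-1}]\big),\qquad N=\sum_s\varepsilon_s .
\]
Hoeffding's lemma \citep{hoef} states that $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2/8}$ for $Z\in[0,1]$ and $\lambda\in\mathbb R$. Applied conditionally in each period, it gives $\E e^{\lambda S-\lambda^2N/8}\le1$. For $L>0$ and $n\in[T]$, Markov's inequality with $\lambda=\pm4\sqrt{L/n}$ yields $\Prob(N=n,\ \pm S>\sqrt{Ln})\le e^{-2L}$. Since $S=0$ when $N=0$,
\begin{equation}\label{eq:hoef}
|S|\le\sqrt{LN}\quad\text{except with probability at most }2Te^{-2L}.
\end{equation}

For the reward estimate, fix $t$ and $i$. Take $L=L_1$, $Z_s=r_{s,i}$, and $\varepsilon_s=1$ exactly when $s\in I_t^{(1)}$ and $i_s=i$. Let $\mathcal G_{s-1}$ record all arms and outcomes before period $s$, together with $i_s$. We have $|\mu_{s,i}-\mu_{t,i}|\le\delta_{t,0}$ throughout the window, so \eqref{eq:hoef} gives
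\[
(N+1)\,|\hat\mu_{t,i}-\mu_{t,i}|
=\Big|S-\mu_{t,i}+\sum_s\varepsilon_s(\mu_{s,i}-\mu_{t,i})\Big|
\le\sqrt{L_1N}+1+N\delta_{t,0}.
\]
Since $\sqrt{L_1N}+1\le\sqrt{2L_1(N+1)}$, this is the first bound in \eqref{eq:conf}. The second follows in the same way with $Z_s=c_{s,j,i}$, the window $I_t^{(2)}$ and $L=L_2$.

For \eqref{eq:spend}, take $L=L_2$, $Z_s=c_{s,j,i_s}$, and $\varepsilon_s=1$ exactly when $s\le t$. This time leave $i_s$ out of $\mathcal G_{s-1}$, so that the conditional mean of $Z_s$ is $\bm C_{s,j}^\top\bm x_s$.

We have used \eqref{eq:hoef} $mT$ times with $L_1$ and at most $2mdT$ times with $L_2$. The total failure probability is at most $2mT^2e^{-2L_1}+4mdT^2e^{-2L_2}\le1/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Drop the index $k$. Each period lies in at most $w$ windows, so each drift sum is at most $wV\le A+V\le2A$. The last step uses $V\le T$, which gives $V\le A$.

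Next, $\E R=\E\sum_t\rho_{t,i_t}$, because $\bm\rho_t$ is determined before $i_t$ is drawn. Cut $[T]$ into $\lceil T/w\rceil$ intervals of length at most $w$, and group the periods by interval and by arm played. The $p$-th period $t$ of a group has $n_{t,i_t}+1\ge p$, so a group of size $g$ contributes at most $\sum_{p\le g}\sqrt{2L/p}\le2\sqrt{2Lg}$. There are at most $m\lceil T/w\rceil$ groups, and their sizes sum to $T$. By Cauchy--Schwarz,
\[
\sum_t\rho_{t,i_t}\le2\sqrt{2mTL\lceil T/w\rceil}\le2\sqrt{2(mTL+A^2)}\le2\sqrt{2mTL}+3A .
\]
The middle step holds because either $w=T$ or $T/w\le TV/A=A^2/(mTL)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $X\coloneqq\sum_{t\le T}v_t-\sum_{t\le\sigma}\bm\mu_t^\top\bm x_t$. The event $\{t\le\sigma\}$ is determined before period $t$, so $\E\sum_{t\le\sigma}r_{t,i_t}=\E\sum_{t\le\sigma}\bm\mu_t^\top\bm x_t$. At most one of these $\sigma$ rewards is forfeited. Proposition~\ref{prop:bench} therefore gives
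\begin{equation}\label{eq:reduce}
\Reg(\pi_1,T)\le\E X+1+2(W_1+\bar qW_2)+\frac1b .
\end{equation}
We bound $X$ on the event of Lemma~\ref{lem:conc}.

\emph{The periods played.} Fix $t$, and put $D_t=\sum_{j=1}^d\delta_{t,j}$ and $\theta=b/(b+D_t)\ge1-D_t/b$. Let $\bm z$ be the mixture of an optimal primal solution of \eqref{eq:lp}, with weight $\theta$, and the null arm. By \eqref{eq:conf}, $\bm\ell_{t,j}^\top\bm z\le\theta(b+\delta_{t,j})\le b$ for all $j$, so $\bm z$ is feasible in line~3 of the algorithm. Using \eqref{eq:conf} on both sides of $\bm u_t^\top\bm x_t\ge\bm u_t^\top\bm z$, we obtain
\begin{equation}\label{eq:played}
\bm\mu_t^\top\bm x_t+2\bm x_t^\top\bm\rho_t^{(1)}+\delta_{t,0}
\ \ge\ \theta(v_t-\delta_{t,0})\ \ge\ v_t-\frac{D_t}b-\delta_{t,0}.
\end{equation}

\emph{The periods lost.} If $\sigma<T$, the budget of some resource $j$ has been exceeded. By \eqref{eq:spend}, \eqref{eq:conf} and $\bm\ell_{t,j}^\top\bm x_t\le b$,
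\[
bT<\sum_{t\le\sigma}c_{t,j,i_t}\le\sqrt{TL_2}+\sum_{t\le\sigma}\big(b+2\bm x_t^\top\bm\rho_t^{(2)}+\delta_{t,j}\big).
\]
With Lemma~\ref{lem:sum} this gives the following bound, which is trivial if $\sigma=T$:
\begin{equation}\label{eq:lost}
\sum_{t>\sigma}v_t\le T-\sigma\le\frac1b\big(\sqrt{TL_2}+2R_2+2A_2\big).
\end{equation}

Sum \eqref{eq:played} over $t\le\sigma$, add \eqref{eq:lost}, and bound the drift sums by Lemma~\ref{lem:sum}:
\[
X\le2R_1+4A_1+\frac1b\big(\sqrt{TL_2}+2R_2+(2+2d)A_2\big).
\]
The right side is always nonnegative. Outside the event of Lemma~\ref{lem:conc} we still have $X\le T$, which contributes at most $1$ to $\E X$. Taking expectations, inserting the bounds on $\E R_k$ from Lemma~\ref{lem:sum}, and substituting into \eqref{eq:reduce} proves the theorem.
\end{proof}

\end{document}
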